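# Minimax Estimation of Long-Horizon Responses in Spatio-Temporal Models with Unknown Diagonal Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far ahead the propagation of a shock can be estimated in the spatial dynamic panel model of Dou, Parrella and Yao, in which each of $p$ locations has its own three coefficients and the error covariance is unknown. Near a unit root, root-$n$ accuracy of the coefficients controls the $k$-step response matrix only for $k=o(\sqrt n)$. We show that for symmetric weight matrices the minimax error in spectral norm is of order $\min\{1,\sqrt{k\log p/n}\}$. Responses can therefore be estimated consistently at all horizons $k=o(n/\log p)$. The rate is attained by a sequential version of generalized Yule-Walker estimation, which allows exponentially many locations and any number of unit roots. The same method finds the number of unit roots under a minimal separation condition. For directed networks the minimax error can be of order $k/\sqrt n$, so the horizon $\sqrt n$ is then a real barrier.

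## 1 Introduction

Spatial dynamic panel data models describe how a shock at one location spreads over space and time. Yu et al. (2008) study the stable case with three coefficients common to all locations. Yu et al. (2012) treat spatial cointegration, where those coefficients sum to one and some shocks never die out. Dou et al. (2016) let each of the $p$ locations have its own coefficients. Their generalized Yule-Walker estimator is root-$n$ consistent for stationary data when $p=o(\sqrt n)$. Aquaro et al. (2021) and Chen et al. (2025) develop likelihood and instrumental variable methods for heterogeneous coefficients. Gao et al. (2019) and Reuvers and Wijler (2024) extend the Yule-Walker approach to unknown banded matrices. The theory for all these heterogeneous models assumes stability.

Long horizons and roots near one have mostly been studied in other settings. In fixed dimension, Phillips (1998) shows that unrestricted estimates of impulse responses are inconsistent at horizons proportional to $n$ when roots are at or near one. Mikusheva (2012) and Montiel Olea and Plagborg-Møller (2021) give inference that is uniform over persistence and long horizons. Krampe et al. (2023) treat impulse responses of sparse, stable, high-dimensional autoregressions. The cointegration tests of Onatski and Wang (2018) and Bykhovskaya and Gorin (2022), and the spectral radius bounds of Xu et al. (2021), need at least as many observations as series.

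We ask at which horizons the response matrix of the model of Dou et al. (2016) can be estimated. There is a reason to expect the answer $\sqrt n$. Near a unit root, a common error $\delta$ in the own-lag coefficients changes the $k$-step response by about $k\delta$. Moreover, on a large network the individual coefficients need not be estimable faster than $n^{-1/2}$, even when there is a unit root.

For directed networks this expectation is correct, up to a logarithm. For undirected networks the answer is $n/\log p$, and the minimax error at horizon $k$ is $\sqrt{k\log p/n}$. The reason is that the long-run behaviour is governed by a symmetric matrix of which only the diagonal is unknown. A location has a large influence on the slow modes of this matrix only if its own series has a large variance. Its diagonal entry can then be estimated with correspondingly high precision. To our knowledge, neither rate has been obtained before.

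Several ingredients are borrowed. We use the reparametrization of Bewley (1979), differenced instruments as in Anderson and Hsiao (1981), and an $\ell_1$ program like that of Cai et al. (2011). The stopping rule comes from Lai and Siegmund (1983), and predictable weights are used for debiasing by Deshpande et al. (2018). Matching precision to leverage is the idea behind the graph sparsifiers of Spielman and Srivastava (2011). The passage from quadratic forms to eigenvalues follows Veselić and Slapničar (1993).

Section 2 gives the model and the estimator. Section 3 states the upper and lower bounds, and Section 4 lists what remains open. The Appendix contains the proofs.

## 2 Model and Estimation Method

### 2.1 Models

We observe $y_0,\dots,y_n\in\mathbb R^p$ from
$$y_t=D(\lambda_0)Wy_t+D(\lambda_1)y_{t-1}+D(\lambda_2)Wy_{t-1}+\varepsilon_t. \tag{1}$$
Here $D(v)$ is the diagonal matrix with diagonal $v$, the vectors $\lambda_j=(\lambda_{j1},\dots,\lambda_{jp})^T$ are unknown, and $W$ is a known weight matrix with rows $w_i^T$ and zero diagonal. Put
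$$S=I-D(\lambda_0)W,\qquad A=S^{-1}\{D(\lambda_1)+D(\lambda_2)W\},$$
so that $y_t=Ay_{t-1}+S^{-1}\varepsilon_t$. Our target is the $k$-step response matrix $A^k$. We measure error in spectral norm, which is the largest error over all spatial patterns of a shock of unit length.

Let $b_i=\lambda_{0i}+\lambda_{2i}$ be the total spatial effect at location $i$, and define
$$\theta_i=(q_i,\beta_i,\gamma_i)^T=b_i^{-1}(1-\lambda_{1i},\,1,\,-\lambda_{0i})^T,\qquad H=D(q)-W,\qquad M=D(\beta)+D(\gamma)W.$$
Thus $M=D(b)^{-1}S$. With $\Delta y_t=y_t-y_{t-1}$ and $u_t=D(b)^{-1}\varepsilon_t$, model (1) becomes
$$M\Delta y_t+Hy_{t-1}=u_t,\qquad A=I-M^{-1}H. \tag{2}$$
We call $H$ the long-run matrix. Its null space is that of $I-A$. The $i$-th row of (2) is
$$w_i^Ty_{t-1}=\theta_i^Tx_{it}-u_{it},\qquad x_{it}=(y_{i,t-1},\ \Delta y_{it},\ w_i^T\Delta y_t)^T. \tag{3}$$

### 2.2 Generalized Yule-Walker estimation in differences

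After dropping at most three observations, let $n=4N$ and $T_j=\{(j-1)N+1,\dots,jN\}$. For $t\in T_j$ and $j=2,3,4$, put
$$g_t=N^{-1}\big(\Delta y_{t-2}\,1\{t-1\in T_j\}-\Delta y_{t-1}\,1\{t+1\in T_j\}\big).$$
This vector is known at time $t-1$. By summation by parts,
$$X_{ij}:=\sum_{t\in T_j}g_tx_{it}^T=\frac1N\sum_{t:\ t,\,t-1\in T_j}\Delta y_{t-2}\,\Delta x_{it}^T .$$
Multiplying (3) by $g_t$ and summing therefore gives $p$ sample Yule-Walker equations for the differenced series.

Let $Z_i$ be a $p\times3$ matrix with the smallest sum of absolute entries subject to $Z_i^TX_{i2}=I_3$. This is a linear program. The preliminary estimator is
$$\tilde\theta_i=(\tilde q_i,\tilde\beta_i,\tilde\gamma_i)^T=Z_i^T\sum_{t\in T_2}g_t\,w_i^Ty_{t-1}. \tag{4}$$
Let $\tilde M$, $\tilde H$ and $\tilde A=I-\tilde M^{-1}\tilde H$ be the resulting matrices. Throughout, ties are broken by a fixed rule and undefined quantities are set to zero.

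### 2.3 A sequential estimator for long horizons

At long horizons the estimator of $q_i$ must be almost unbiased, and it must be more precise at more persistent locations. We construct it as
$$\hat q_i=\sum_{t=N+1}^{4N}\kappa_{it}\,w_i^Ty_{t-1}, \tag{5}$$
where $\kappa_{it}$ is known at time $t-1$ and $\sum_t\kappa_{it}x_{it}$ is very close to $(1,0,0)^T$. The construction uses an integer $m$, typically of order $\log p$, and a small constant $c_0>0$.

*Step 1.* Regress $y_{i1},\dots,y_{iN}$ on the cosines $\cos\{\pi l(t-1/2)/N\}$, $l=0,\dots,m-1$. Let $V_i$ be the residual sum of squares, and put $\Lambda_i=c_0V_i$.

*Step 2.* For successive $t\in T_2$, let $\omega_{it}$ be the largest number in $[0,1]$ such that $\sum_{s=N+1}^t\omega_{is}y_{i,s-1}^2\le\Lambda_i$. Put $\kappa_{it}=\omega_{it}y_{i,t-1}/\Lambda_i$.

*Step 3.* Denote the imbalance left after block $j$ by
$$r_{ij}=(1,0,0)^T-\sum_{t=N+1}^{jN}\kappa_{it}x_{it}.$$
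For $t\in T_j$ and $j=3,4$, put $\kappa_{it}=g_t^TZ_ir_{i,j-1}$.

Step 2 uses the level of the series as an instrument until a preset amount of information has been collected. Step 3 removes the bias due to the two endogenous variables in (3). The final estimators are
$$\hat H=D(\hat q)-W,\qquad \hat A=I-\tilde M^{-1}\hat H. \tag{6}$$
They do not depend on the horizon $k$.

## 3 Theoretical properties

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The sum and the maximum of the absolute entries are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The $i$-th unit vector is $e_i$, the spectral radius is $\rho(\cdot)$, and $\preceq$ is the semidefinite order. The following conditions involve a constant $K\ge1$.

**A1.** $S$ is invertible, and the absolute row and column sums of $W$ and $S^{-1}$ are at most $K$. Also $|\lambda_{ji}|\le K$ and $|b_i|\ge1/K$ for all $i,j$.

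**A2.** $\varepsilon_t=\Omega\eta_t$ for an unknown matrix $\Omega$ with $\|\Omega\|,\|\Omega^{-1}\|\le K$. The $\eta_{it}$ are independent with mean 0 and variance 1, and $\mathrm Ee^{s\eta_{it}}\le e^{K^2s^2/2}$ for all real $s$. Either $y_{-n_0}=0$ for some $n_0\ge0$, or $\rho(A)<1$ and $y_t$ is the stationary solution, in which case we put $n_0=\infty$.

**A3.** For every $i$, the smallest singular value of the $p\times3$ matrix $(I-A)^T(A^Tw_i,\,e_i,\,w_i)$ is at least $1/K$.

**A4.** For all complex $|z|<1$, the inverse $R(z)=(I-zA)^{-1}$ exists and $\|R(z)\|\le K/|1-z|$.

**A5.** $W$ is symmetric.

**Remark 1.** For a stationary model, the matrix in A3 has rank three exactly when the identification condition of Dou et al. (2016) holds. Thus A3 is a uniform version of that condition which remains meaningful at a unit root. It requires $\|w_i\|$ to be bounded away from zero.

Row scalings of $W$ can be absorbed into $\lambda_0$ and $\lambda_2$. Hence A5 covers row-normalized symmetric weights when the original row sums are of the same order. No ordering or geometry of the locations is assumed.

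Condition A4 is Ritt's resolvent condition. It permits any number of roots at or arbitrarily near one, and it follows from condition B3 of Dou et al. (2016). It is automatic for non-explosive models with positive spillovers, in the following sense.

**B1.** $w_{ij}\ge0$, $\lambda_{0i}\ge0$, $\lambda_{2i}\ge0$, $\lambda_{1i}\ge1/K$ and $\lambda_{0i}\sum_jw_{ij}<1$ for all $i,j$.

Under A1, A5 and B1, Lemma 4 in the Appendix shows that $\rho(A)\le1$ implies A4, with a constant depending only on $K$. The smallest eigenvalue of $H$ then lies between two positive constant multiples of $1-\rho(A)$.

Below, $c$ and $C$ are positive constants depending only on $K$, whose values may change between occurrences. In all upper bounds, $c_0$ is a sufficiently small constant depending only on $K$, and
$$C\log p\le m\le cn$$
with $C$ sufficiently large and $c$ sufficiently small.

### 3.1 Rates for undirected networks

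Under A5, let $|H|=(H^2)^{1/2}$ and $G_\sigma=|H|+\sigma I$. The first result bounds the error of $\hat H$ relative to $H$ itself.

**Theorem 1.** *Assume A1–A5. For each $\sigma\ge m/N$, with probability at least $1-e^{-cm}$,*
$$\big\|G_\sigma^{-1/2}(\hat H-H)G_\sigma^{-1/2}\big\|\le C\sqrt{\frac{m}{n\sigma}}.$$

Taking $\sigma$ of order $1/k$ leads to the main result.

**Theorem 2.** *Assume A1–A5. For each $1\le k\le cn/m$, with probability at least $1-e^{-cm}$,*
$$\|\hat A^k-A^k\|\le C\sqrt{\frac{km}{n}}.$$

With $m\asymp\log p$, the error is $O_p(\sqrt{k\log p/n})$. The same rate holds for the structural response $A^kS^{-1}$, because (4) estimates $S$ with error $O_p(\sqrt{m/n})$. For $k>cn/m$ the zero matrix has bounded error, by Lemma 1.

Theorem 2 does not rest on superconsistency of individual coefficients. For example, let $W$ be nearest-neighbour averaging on a cubic three-dimensional torus with $p\ge n$ sites. Take $A=(I+W)/2$, $\lambda_0=0$, $y_0=0$ and standard Gaussian errors. There is a unit root, but every series has bounded variance up to time $n$, because the three-dimensional random walk is transient. The Fisher information for each $\lambda_{1i}$ is therefore only $O(n)$.

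Let $h_1\le\dots\le h_p$ and $\hat h_1\le\dots\le\hat h_p$ be the eigenvalues of $H$ and $\hat H$. Under A4, the number of zeros among the $h_l$ is the number of unit roots of $A$.

**Corollary 1.** *Assume A1–A5. There are constants $C_2,C_3$, depending only on $K$, such that with probability at least $1-e^{-cm}$,*
$$|\hat h_l-h_l|\le C_2\Big(\sqrt{|h_l|\,m/n}+m/n\Big),\qquad l=1,\dots,p.$$
*On this event, $\#\{l:|\hat h_l|\le C_2m/n\}$ equals the number of unit roots, provided that every nonzero $|h_l|$ is at least $C_3m/n$.*

### 3.2 Lower bounds

Let $W_\circ$ be the $6\times6$ matrix that averages over the two neighbours of each vertex of a hexagon. For $p$ divisible by 6, let $\mathcal P$ be the following family of models. The matrix $W$ is block diagonal with blocks $W_\circ$, the errors are $N(0,I)$, and $y_0=0$. The coefficients are
$$\lambda_{0i}=0,\qquad\lambda_{1i}=(1-h)/2,\qquad\lambda_{2i}=1/2,$$
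where $h\in[0,1/2]$ may differ between hexagons. These models satisfy A1–A5 and B1 with an absolute constant $K$.

**Theorem 3.** *There are absolute constants $c,p_0>0$ such that the following holds when $p\ge p_0$ and $\nu:=\log p/n\le1$. In each statement, every estimator fails as described with probability at least $1/4$ under some model in $\mathcal P$.*

*(i) For any given $k\ge1$, its error for $A^k$ is at least $c\min\{1,\sqrt{k\nu}\}$.*

*(ii) For any given $h\in[\nu,1/4]$, its error for $h_1$ is at least $c\sqrt{h\nu}$, even if $h_1\in[h,2h]$ is known.*

*(iii) It gives the wrong number of unit roots, even if all nonzero $h_l$ are known to be at least $c\nu$.*

Thus $\min\{1,\sqrt{k\log p/n}\}$ is the minimax rate for $A^k$ under A1–A5, including the logarithm. The separation required in Corollary 1 is also of optimal order.

### 3.3 Rates for directed networks

**Theorem 4.** *(i) Assume A1–A4. With probability at least $1-e^{-cm}$,*
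$$\|\tilde A^k-A^k\|\le Ck\sqrt{m/n}\qquad\text{for all }k\le\sqrt{n/m}.$$

*(ii) There are absolute constants $K,k_0,c>0$ with the following property. For each $k\ge k_0$ there is a nonnegative weight matrix with $p=18k$ such that, for every $n$, every estimator of $A^k$ has error at least*
$$c\min\{1,k/\sqrt n\}$$
*with probability at least $1/2$ under some model satisfying A1–A4.*

For example, take $k\asymp n^{3/4}$ and let $p$ grow polynomially in $n$. Then $A^k$ is consistently estimable on every undirected network satisfying our conditions. On some directed networks no consistent estimator exists.

## 4 Final remark

Allowing $3p$ coefficients costs only a factor $\log p$ in the estimable horizon, relative to a single autoregression, provided that influence between locations is reciprocal. Our results concern rates. We have not derived limit distributions, a data-driven choice of $c_0$, or evidence on finite-sample performance. The two bounds in Theorem 4 differ by a factor $\sqrt{\log p}$. The example in Theorem 4(ii) uses spatial coefficients of both signs, and we do not know the rate for directed networks on which all weights and coefficients are nonnegative.

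## Appendix: Proofs

We first prove the theorems and the corollary, and then four supporting lemmas. Put $\tau=m/N$. By A1, the norms of $W$, $A$, $H$, $M$, $M^{-1}$ and $\theta_i$ are at most $C$. Since $m\ge C\log p$, a failure probability $Cp^2e^{-cm}$ can be written as $e^{-cm}$ with a smaller $c$.

We use three published inequalities for a vector $\eta$ of the variables in A2. For a fixed matrix $B$, a fixed vector $v$ and $x>0$, Theorem 1.1 and Corollary 2.4 of Rudelson and Vershynin (2013) give
$$P(|\eta^TB\eta-\mathrm E\eta^TB\eta|>x)\le2\exp\{-c\min(x^2/\|B\|_F^2,\ x/\|B\|)\}, \tag{7}$$
$$P(\|B\eta-v\|<\|B\|_F/2)\le2\exp(-c\|B\|_F^2/\|B\|^2). \tag{8}$$
When $n_0=\infty$, we apply (7) to truncated sums and pass to the limit.

Next, enumerate finitely many of these variables as $\eta_1,\eta_2,\dots$, and let $B_j$ be symmetric $p\times p$ matrices determined before $\eta_j$ is drawn. Then $\mathrm E(e^{s\eta_jB_j}\mid\text{past})\preceq e^{K^2s^2B_j^2/2}$. Theorem 2.3 of Tropp (2011) therefore gives, for $x,w>0$,
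$$P\Big(\Big\|\sum_j\eta_jB_j\Big\|\ge x,\ \Big\|\sum_jB_j^2\Big\|\le w\Big)\le2p\exp\{-x^2/(2K^2w)\}. \tag{9}$$

**Proof of Theorem 1.** Define the leverage of location $i$ by $\ell_i=e_i^TG_\tau^{-1}e_i$. Note that $\ell_i\ge c$. Lemmas 2 and 3 show that, with probability at least $1-e^{-cm}$, the following hold for all $i$.

**(a)** $\|Z_i\|_1\le C$, $\ \|\tilde\theta_i-\theta_i\|\le C\sqrt\tau$, $\ \|I_3-Z_i^TX_{ij}\|\le C\sqrt\tau$ for $j=3,4$, and
$$\sum_{t=1}^n\{(\Delta y_{it})^2+(w_i^T\Delta y_t)^2\}\le CN.$$

**(b)** For constants $c_1,C_1$ depending only on $K$,
$$c_1N\ell_i\le V_i\le C_1N\ell_i,\qquad\sum_{t\in T_2}y_{i,t-1}^2\ge c_1N\ell_i.$$

Fix $c_0\le c_1/C_1$, and suppose that (a) and (b) hold. The threshold $\Lambda_i$ is then reached in Step 2, so
$$\sum_{t\in T_2}\kappa_{it}y_{i,t-1}=1,\qquad\sum_{t\in T_2}\kappa_{it}^2\le\Lambda_i^{-1}\le\frac{C}{N\ell_i}.$$
The first coordinate of $r_{i2}$ is zero. The Cauchy–Schwarz inequality and (a), applied to the other two, give $\|r_{i2}\|^2\le C/\ell_i$.

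For $j=3,4$ we have $r_{ij}=(I_3-X_{ij}^TZ_i)r_{i,j-1}$, and
$$\sum_{t\in T_j}\kappa_{it}^2\le\|Z_ir_{i,j-1}\|_1^2\ \max_l\sum_{t\in T_j}(e_l^Tg_t)^2\le C\|r_{i,j-1}\|^2/N.$$
Hence
$$\|r_{i4}\|\le C\tau,\qquad\sum_{t=N+1}^{4N}\kappa_{it}^2\le\frac{C}{N\ell_i}. \tag{10}$$

By (3) and (5),
$$\hat q_i-q_i=-\theta_i^Tr_{i4}-\sum_t\kappa_{it}u_{it}. \tag{11}$$
Let $P=G_\sigma^{-1/2}$. The first term in (11) contributes at most $C\tau/\sigma\le C\sqrt{\tau/\sigma}$ to $\|P(\hat H-H)P\|$.

For the second term, write $u_t=\Omega_u\eta_t$ with $\Omega_u=D(b)^{-1}\Omega$, and let $\kappa_t=(\kappa_{1t},\dots,\kappa_{pt})^T$. Its contribution to $P(\hat H-H)P$ is
$$-\sum_t\sum_{j=1}^p\eta_{jt}B_{jt},\qquad B_{jt}=PD(\kappa_t)D(\Omega_ue_j)P.$$
Each $B_{jt}$ is symmetric and known at time $t-1$. With $\circ$ denoting the entrywise product,
$$\sum_jB_{jt}^2=PD(\kappa_t)\{(\Omega_u\Omega_u^T)\circ P^2\}D(\kappa_t)P.$$
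Since $\Omega_u\Omega_u^T\preceq CI$, the Schur product theorem bounds the matrix in braces by $C(I\circ P^2)$. This is at most $CD(\ell)$, because $\sigma\ge\tau$. The leverages now cancel against (10):
$$\sum_{t,j}B_{jt}^2\preceq CN^{-1}P^2\preceq\frac{C}{N\sigma}I\qquad\text{on (a) and (b).}$$
Apply (9), without conditioning on (a) and (b), with $w=C/(N\sigma)$ and $x=K\sqrt{2mw}$. The probability that (a) and (b) hold and the second contribution exceeds $x$ in norm is at most $2pe^{-m}$. Since $x\le C\sqrt{\tau/\sigma}$, the theorem follows. □

**Proof of Theorem 2.** Put $\sigma=1/(2k)$. Work on the intersection of (a) with the event in Theorem 1. Then $\|\tilde M-M\|\le C\sqrt\tau$, so $\tilde M$ is invertible. Fix $|z|\le1-\sigma$, and put $s=|1-z|\ge\sigma$ and $G=G_s$. Define
$$\Phi=(1-z)M+zH=M(I-zA),\qquad\hat\Phi=(1-z)\tilde M+z\hat H=\tilde M(I-z\hat A).$$

By A4, $Q=\Phi^{-1}$ satisfies $\|Q\|\le C/s$. Also $\|HQ\|$ and $\|QH\|$ are at most $C$. For $|z|\le1/2$ this is immediate. For $|z|>1/2$ it follows from
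$$zHQ=I-(1-z)MQ,\qquad zQH=I-(1-z)QM.$$
As $H$ is symmetric, we obtain $\|GQ\|\le C$ and $\|QG\|\le C$. Therefore
$$\|G^{1/2}QG^{1/2}\|^2=\rho(GQ^*GQ)\le\|QG\|\,\|GQ\|\le C. \tag{12}$$

Since $\|G^{-1/2}G_\sigma^{1/2}\|\le1$, Theorem 1 gives
$$\|G^{-1/2}(\hat\Phi-\Phi)G^{-1/2}\|\le\|\tilde M-M\|+C\sqrt{\tau/\sigma}\le C\sqrt{k\tau}.$$
The number $k\tau$ is small by assumption. A Neumann series and (12) show that $\hat\Phi$ is invertible and
$$\|G^{1/2}(\hat\Phi^{-1}-Q)G^{1/2}\|\le C\sqrt{k\tau}.$$
Now $G\succeq sI$ and $R(z)=QM$. Hence $\hat R(z)=(I-z\hat A)^{-1}=\hat\Phi^{-1}\tilde M$ exists on the whole disc $|z|\le1-\sigma$, and
$$\|\hat R(z)-R(z)\|\le\frac{C\sqrt{k\tau}}{|1-z|},\qquad\|\hat R(z)^2-R(z)^2\|\le\frac{C\sqrt{k\tau}}{|1-z|^2}.$$

The coefficient of $z^k$ in $R(z)^2$ is $(k+1)A^k$, and likewise for $\hat R$. For $r=1-1/(2k)$,
$$r^{-k}\le2,\qquad\frac1{2\pi}\int_0^{2\pi}\frac{d\omega}{|1-re^{\mathrm i\omega}|^2}=\frac1{1-r^2}\le2k. \tag{13}$$
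Cauchy's formula on $|z|=r$ now gives $(k+1)\|\hat A^k-A^k\|\le Ck\sqrt{k\tau}$. □

**Proof of Corollary 1.** Fix $l$ and apply Theorem 1 with $\sigma=|h_l|+C'\tau$. Choose $C'\ge1$ so large that the resulting bound $\delta=C\sqrt{\tau/\sigma}$ is at most $1/2$. Then
$$H-\delta G_\sigma\preceq\hat H\preceq H+\delta G_\sigma.$$
The functions $x\mapsto x\pm\delta(|x|+\sigma)$ are increasing. The $l$-th eigenvalues of the outer matrices are therefore $h_l\pm\delta(|h_l|+\sigma)$. By Weyl's monotonicity theorem,
$$|\hat h_l-h_l|\le2\delta\sigma\le C(\sqrt{|h_l|\tau}+\tau).$$
A union bound over $l$ proves the first claim. The second follows by taking $C_3$ large in terms of $C_2$. □

**Proof of Theorem 3.** The distinct eigenvalues of $W_\circ$ are $1,1/2,-1/2,-1$, and each $e_i$ has a nonzero projection on each eigenspace. On a hexagon with parameter $h$,
$$H=(1+h)I-W_\circ,\qquad A=I-H/2.$$
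The vectors $A^Tw_i,e_i,w_i$ are obtained by applying to $e_i$ polynomials in $W_\circ$ of exact degrees $2,0,1$. The matrix $I-A$ is nonzero on at least three eigenspaces. So the matrix in A3 has rank three, and A3 holds uniformly in $h\in[0,1/2]$ by compactness. Lemma 4 gives A4, and the other conditions are immediate.

Let $P_h$ be the law of the data on one hexagon. Since $\|A\|=1-h/2$, we have $\mathrm E_h\|y_t\|^2\le12/h$ on that hexagon. For $h'>0$, the Kullback–Leibler divergence therefore satisfies
$$\mathrm{KL}:=\mathrm{KL}(P_{h'},P_{h''})=\frac{(h'-h'')^2}{8}\sum_{t=1}^n\mathrm E_{h'}\|y_{t-1}\|^2\le\frac{2n(h'-h'')^2}{h'}. \tag{14}$$

Put $J=p/6$. Under $Q_0$, let every hexagon have parameter $h''$. Under $Q_j$, change the parameter of hexagon $j$ to $h'$. The likelihood ratios $L_j=dQ_j/dQ_0$ are i.i.d. with mean one under $Q_0$. Let $L_j'=L_j1\{L_j\le\sqrt J\}$. The negative part of $\log L_j$ has mean at most one under $Q_j$, so Markov's inequality gives
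$$1-\mathrm E_{Q_0}L_j'=Q_j(\log L_j>\tfrac12\log J)\le\frac{2(\mathrm{KL}+1)}{\log J}.$$
Also $\mathrm{Var}_{Q_0}(L_j')\le\sqrt J$. The total variation distance between $Q_0$ and $J^{-1}\sum_jQ_j$ is thus at most
$$\frac{2(\mathrm{KL}+1)}{\log J}+\frac12J^{-1/4}.$$
This is at most $1/2$ if $\mathrm{KL}\le8a^2\log p$, where $a\le1/4$ is a small absolute constant and $p\ge p_0$.

Suppose that this holds, and that the target under every $Q_j$ is at distance at least $d$ from its value under $Q_0$. An estimator with error below $d/2$ distinguishes $Q_0$ from the mixture. Every estimator therefore has error at least $d/2$ with probability at least $1/4$ under one of these models. By (14), each choice below satisfies the required bound on KL.

(i) If $k\nu\le1$, take $h'=1/(4k)$ and $h''=h'+a\sqrt{\nu/k}\le1/(2k)$. Then we may take
$$d=(1-h'/2)^k-(1-h''/2)^k\ge\tfrac38a\sqrt{k\nu}.$$
If $k\nu>1$, take $h'=a^2\nu$ and $h''=0$, which allows $d=1-e^{-a^2/2}$.

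(ii) Take $h'=h$ and $h''=h+a\sqrt{h\nu}$. The values of $h_1$ lie in $[h,2h]$ and differ by $a\sqrt{h\nu}$.

(iii) Take $h'=a^2\nu$ and $h''=0$. The numbers of unit roots are $J$ and $J-1$, and every nonzero $h_l$ is at least $a^2\nu$. □

**Proof of Theorem 4.** (i) Lemmas 1 and 2 do not use A5. They give $\sup_j\|A^j\|\le C$ and, with the stated probability, $\|\tilde A-A\|\le C\sqrt\tau$. Expanding $\{A+(\tilde A-A)\}^k$ yields
$$\|\tilde A^k-A^k\|\le C\{(1+C\sqrt\tau)^k-1\}\le Ck\sqrt\tau$$
in the stated range of $k$.

(ii) We use three layers of $k$ hexagons each. A persistent mode of layer 1 reaches layer 3 both directly and through layer 2, and the two routes nearly cancel.

Let $\alpha\le1/10$ be a small absolute constant, $\epsilon=\alpha/k$, and $\delta\in[0,\epsilon]^k$. Put $A_\circ=(I_6+W_\circ)/2$. Let $A=A_\delta$ be block lower triangular with
$$A_{11}=I_k\otimes A_\circ-\{\alpha(I_k-k^{-1}\mathbf 1\mathbf 1^T)+\epsilon I_k\}\otimes I_6,$$
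$$A_{21}=-\alpha I,\qquad A_{22}=-\tfrac12I_k\otimes W_\circ+D(\delta)\otimes I_6,$$
$$A_{31}=\tfrac23\alpha^2I,\qquad A_{32}=\alpha I,\qquad A_{33}=I_k\otimes A_\circ-\epsilon I.$$
Take $\lambda_0=0$, and let $\lambda_1$ be the diagonal of $A$. Take $\lambda_{2i}=1/2$ in layers 1 and 3, and $\lambda_{2i}=-1/2$ in layer 2. Then $W=D(\lambda_2)^{-1}\{A-D(\lambda_1)\}$ is nonnegative and does not depend on $\delta$. With $N(0,I)$ errors and $y_0=0$, conditions A1 and A2 hold.

*Condition A3.* At $\alpha=0$ the model splits into hexagons with transition matrix $A_\circ$ or $-W_\circ/2$. The rank argument in the proof of Theorem 3 applies to both. The matrices $A$ and $W$ differ from this case by $O(\alpha)$ in spectral norm, uniformly in $k$ and $\delta$. So A3 holds for small $\alpha$, which we now fix.

*Condition A4.* We need $\|(\mu I-A)^{-1}\|\le C/|\mu-1|$ for $|\mu|>1$. With $R_j=(\mu I-A_{jj})^{-1}$, the nonzero blocks of this inverse are
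$$R_1,\quad R_2,\quad R_3,\quad-\alpha R_2R_1,\quad\alpha R_3R_2,\quad\alpha^2R_3(\tfrac23I-R_2)R_1.$$
Decompose along the eigenspaces of $W_\circ$. For eigenvalues other than 1, each $A_{jj}$ has norm at most $3/4$, and the bound is immediate. For the eigenvalue 1, the matrices $A_{11}$ and $A_{33}$ are symmetric with spectrum in $[0,1-\epsilon]$, and $R_2$ is diagonal with entries $(\mu+1/2-\delta_j)^{-1}$. Hence
$$\|R_1\|,\|R_3\|\le\frac3{|\mu-1|+\epsilon},\qquad\|R_2\|\le\frac2{|\mu|},\qquad\|\tfrac23I-R_2\|\le\tfrac43(|\mu-1|+\epsilon).$$
These give the bound for every block.

*Separation.* Let $v$ be the positive unit vector that is constant on layer 1 and zero elsewhere. Put $a=1-\epsilon$. Summing geometric series shows that, on hexagon $j$ of layer 3, the entries of $A_\delta^kv$ equal $(6k)^{-1/2}\psi(\delta_j-1/2)$, where
$$\psi(r)=\alpha^2\Big\{ka^{k-1}\Big(\frac23-\frac1{a-r}\Big)+\frac{a^k-r^k}{(a-r)^2}\Big\}.$$
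On $[-1/2,-2/5]$, the last term has a derivative bounded uniformly in $k$. Since $a^{k-1}\ge1-\alpha$, we have $\psi'\le-ck$ there for $k\ge k_0$. Therefore
$$\|A_\delta^k-A_{\delta'}^k\|\ge c\sqrt k\,\|\delta-\delta'\|. \tag{15}$$

*Information.* The symmetric matrix $A_{11}$ has the eigenvalue $1-\epsilon$, with a constant eigenvector. Its other eigenvalues have modulus at most $1-\alpha$. Each series in layer 1 thus has variance at most $1/(6k\epsilon)+1/\alpha\le C$. Each hexagon in layer 2 is a geometrically stable filter of its own errors and of one hexagon in layer 1, so its variances are also bounded. The Gaussian formula used in (14) then bounds the divergence between the models $\delta$ and $\delta'$ by $Cn\|\delta-\delta'\|^2$.

Let $d=c'\min(n^{-1/2},k^{-1})$ with $c'\le\alpha$. By the Varshamov–Gilbert bound, $\{0,d\}^k$ contains at least $2^{k/8}$ points that differ pairwise in at least $k/8$ coordinates. By (15), their response matrices are at least $ckd$ apart. Their pairwise divergences are at most $Cc'^2k$. For small $c'$ and large $k_0$, Fano's inequality shows that every rule for identifying the point errs with probability at least $1/2$ at one of them. This proves (ii). □

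**Lemma 1.** *Assume A1, A2 and A4, and write $(1-z)R(z)=\sum_{j\ge0}\Psi_jz^j$. Then:*

*(i) $\sup_k\|A^k\|\le C$;*

*(ii) the stacked vectors $(\Delta y_t)_{t=1}^n$ and $(Hy_t)_{t=0}^{n-1}$ have covariance matrices at most $CI$;*

*(iii) $\sum_{j\ge s}\|\Psi_j^Ta\|^2\le C\|a\|^2/s$ for all $a\in\mathbb R^p$ and integers $s\ge1$.*

**Proof.** Part (i) is known (Nagy and Zemánek, 1999). It follows from Cauchy's formula for $R^2$ and (13).

For (ii), write $\Delta y_t=\sum_j\Psi_jS^{-1}\varepsilon_{t-j}$, with errors at times up to $-n_0$ replaced by zero. By A4 and Parseval's identity, convolution with $(\Psi_j)$ has norm at most $K$ on square-summable sequences. This proves the first claim, and (2) gives the second.

For (iii), $\Psi(z)=(1-z)R(z)$ satisfies $\Psi'=(A\Psi^2-\Psi)/(1-z)$, so $\|\Psi'(z)\|\le C/|1-z|$. Parseval's identity on $|z|=r=1-1/(2s)$ and (13) give
$$\sum_jj^2r^{2j-2}\|\Psi_j^Ta\|^2\le Cs\|a\|^2.$$
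Hence $\sum_{s\le j<2s}\|\Psi_j^Ta\|^2\le C\|a\|^2/s$. Summing over dyadic ranges proves (iii). □

**Lemma 2.** *Under A1–A4, assertion (a) holds for all $i$ with probability at least $1-Cp^2e^{-cm}$.*

**Proof.** Consider the entries of $X_{ij}$, the entries of $\sum_{t\in T_2}g_tu_{it}$, and the two sums of squares in (a) divided by $N$. By Lemma 1(ii), each has the form $N^{-1}(F\eta)^T(F'\eta)$, where $F$ and $F'$ have at most $n$ rows and norms at most $C$. By (7), all of them are within $C\sqrt\tau$ of their means with the stated probability. This gives the last bound in (a). Since $\mathrm E(g_tu_{it})=0$, it also gives
$$\Big\|\sum_{t\in T_2}g_tu_{it}\Big\|_\infty\le C\sqrt\tau. \tag{16}$$

Each entry of $\mathrm E(\Delta y_{t-2}\Delta x_{it}^T)$ is a sum of at most two expressions
$$\pm\sum_{j=0}^{t-3+n_0}a^T\Psi_j\Sigma\Psi_{j+l}^Ta',\qquad l\in\{1,2\},$$
where $\Sigma=\mathrm{Var}(S^{-1}\varepsilon_t)$ and $\|a\|,\|a'\|\le C$. By Lemma 1(iii) and Cauchy–Schwarz, these vary by at most $C/N$ over $t\ge N+2$. Hence
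$$\|X_{ij}-X_{i2}\|_\infty\le C\sqrt\tau,\qquad j=3,4. \tag{17}$$

It remains to bound $Z_i$. Put $U_i=(e_i,\,(A-I)^Te_i,\,(A-I)^Tw_i)$. The conditional mean of $x_{it}$ at time $t-1$ is $U_i^Ty_{t-1}$. So the conditional mean of $\Delta x_{it}$ at time $t-2$ is $U_i^T(A-I)y_{t-2}$.

Row $i$ of the identity $M(A-I)+H=0$ says that $w_i=U_i\theta_i$. It follows that $(A^Tw_i,e_i,w_i)=U_i\Gamma_i$ for a $3\times3$ matrix with $\|\Gamma_i\|\le C$. By A3, $\Gamma_i$ is invertible. For $\xi\in\mathbb R^3$, let $a=(A-I)^TU_i\xi$. Then A3 and A1 give
$$\|a\|\ge K^{-1}\|\Gamma_i^{-1}\xi\|\ge c\|\xi\|,\qquad\|a\|_1\le C\|\xi\|.$$
Moreover,
$$\begin{aligned}a^T\mathrm E(\Delta y_{t-2}\Delta x_{it}^T)\xi&=\mathrm E\{(a^T\Delta y_{t-2})(a^Ty_{t-2})\}\\&=\tfrac12\{\mathrm{Var}(a^T\Delta y_{t-2})+\mathrm{Var}(a^Ty_{t-2})-\mathrm{Var}(a^Ty_{t-3})\}.\end{aligned}$$
By A2, $\mathrm{Var}(a^Ty_t)$ is nondecreasing in $t$, and $\mathrm{Var}(a^T\Delta y_{t-2})\ge a^T\Sigma a\ge c\|a\|^2$. Thus $a^T(\mathrm EX_{i2})\xi\ge c\|\xi\|^2$, which implies $\|(\mathrm EX_{i2})\xi\|_\infty\ge c\|\xi\|$.

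As $\tau$ is small, the last inequality also holds for $X_{i2}$, with a smaller $c$. Each functional $X_{i2}\xi\mapsto\xi_l$ therefore has norm at most $C$ with respect to $\|\cdot\|_\infty$. By the Hahn–Banach theorem it is represented by a vector of $\ell_1$ norm at most $C$. So the linear program is feasible and $\|Z_i\|_1\le C$. Finally,
$$\tilde\theta_i-\theta_i=-Z_i^T\sum_{t\in T_2}g_tu_{it},\qquad I_3-Z_i^TX_{ij}=Z_i^T(X_{i2}-X_{ij}),$$
and (16) and (17) give the remaining bounds. □

**Lemma 3.** *Under A1, A2, A4 and A5, assertion (b) holds for all $i$ with probability at least $1-Cpe^{-cm}$.*

**Proof.** Put $f_i(l)=e_i^T\{(l/N)^2I+H^2\}^{-1}e_i$, which decreases in $l$. We have
$$\sum_{l=m+1}^Nf_i(l)\ge cN\ell_i,\qquad\sum_{l=m}^Nf_i(l)\le CN\ell_i,\qquad f_i(m)\le\frac{2N\ell_i}{m}. \tag{18}$$
To see this, diagonalize $H$. For each eigenvalue $h$, the number $(l/N)^2+h^2$ is within a factor 2 of $(l/N+|h|)^2$. Compare the sums with integrals, using $|h|\le C$ and $\tau\le1/2$.

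*Lower bounds.* Fix $s\in\{0,N-1\}$, and write $y_{s+t}=A^ty_s+v_t$ for $0\le t\le N$. Then $v_0=0$ and $M\Delta v_t+Hv_{t-1}=u_{s+t}$. The stacked vector $v=(v_t)_{t=1}^N$ equals $F\eta$, where $F$ is square and invertible and $\eta=(\eta_{s+t})_{t=1}^N$ is independent of $y_s$. For every vector $v$,
$$\|F^{-1}v\|^2\le C\sum_{t=1}^N(\|\Delta v_t\|^2+\|Hv_t\|^2)=C\,v^T(L\otimes I+I\otimes H^2)v.$$
Here $L$ is the matrix of the form $\sum_{t=1}^N(a_t-a_{t-1})^2$ with $a_0=0$. Its eigenvalues are
$$4\sin^2\{(2l-1)\pi/(4N+2)\}\le(\pi l/N)^2,\qquad l=1,\dots,N.$$
Inverting gives $FF^T\succeq c(L\otimes I+I\otimes H^2)^{-1}$. If $F_i$ consists of the $N$ rows of $F$ for location $i$, its $l$-th largest squared singular value is therefore at least $cf_i(l)$.

Let $\Pi$ project off the $m$ cosines of Step 1. By interlacing, the $l$-th largest squared singular value of $\Pi F_i$ is at least $cf_i(l+m)$ for $l\le N-m$. Choose a contraction $U$ such that $B=U\Pi F_i$ has exactly these nonzero squared singular values. By (18),
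$$\|B\|_F^2\ge cN\ell_i,\qquad\|B\|_F^2/\|B\|^2\ge cm.$$
Apply (8) conditionally on $y_s$. With probability at least $1-2e^{-cm}$,
$$\|\Pi(y_{i,s+1},\dots,y_{i,s+N})^T\|^2\ge\|B\|_F^2/4\ge c_1N\ell_i.$$
The two choices of $s$ give the two lower bounds in (b).

*Upper bound.* Let $L_0$ be the matrix of the form $\sum_{t=2}^N(a_t-a_{t-1})^2$. Its orthonormal eigenvectors $\phi_0,\dots,\phi_{N-1}$ are the normalized cosines $\cos\{\pi l(t-1/2)/N\}$, with eigenvalues $\mu_l=4\sin^2\{\pi l/(2N)\}\ge(l/N)^2$. Let $Y=(y_t)_{t=1}^N$ and $\zeta_l=(\phi_l\otimes e_i)^TY$, so that $V_i=\sum_{l\ge m}\zeta_l^2$.

For real numbers $a_l$, put
$$v=\sum_{l\ge m}a_l\,\phi_l\otimes(\mu_lI+H^2)^{-1}e_i,\qquad\mathcal L=L_0\otimes I+I\otimes H^2.$$
Then
$$\sum_{l\ge m}a_l\zeta_l=v^T\mathcal LY=\sum_{t=2}^N\Delta v_t^T\Delta y_t+\sum_{t=1}^N(Hv_t)^THy_t.$$
By Lemma 1(ii), this has variance at most $Cv^T\mathcal Lv\le C\sum_{l\ge m}a_l^2f_i(l)$. By (18), the covariance matrix of the centred vector $(\zeta_l)_{l\ge m}$ thus has trace at most $CN\ell_i$ and norm at most $CN\ell_i/m$. Inequality (7) with $x=N\ell_i$ gives $V_i\le C_1N\ell_i$ with probability at least $1-2e^{-cm}$. A union bound over $i$ finishes the proof. □

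**Lemma 4.** *Assume A1, A5, B1 and $\rho=\rho(A)\le1$. Then $c(1-\rho)\le h_1\le C(1-\rho)$, and A4 holds with $C$ in place of $K$.*

**Proof.** Let $q_i(\mu)=(\mu-\lambda_{1i})/(\mu\lambda_{0i}+\lambda_{2i})$ and $H(\mu)=D(q(\mu))-W$. Then $H(1)=H$ and
$$S(\mu I-A)=D(\mu\lambda_0+\lambda_2)H(\mu). \tag{19}$$
By B1, $A\ge D(\lambda_1)$ entrywise. Hence $\rho\ge1/K$, and $\rho$ is an eigenvalue of $A$ by the Perron–Frobenius theorem. So $H(\mu)$ is singular at $\mu=\rho$ and nonsingular for $\mu>\rho$. It is positive definite for large $\mu$, by diagonal dominance. By continuity, the smallest eigenvalue of $H(\rho)$ is zero. On $[1/K,1]$,
$$q_i'(\mu)=\frac{\lambda_{2i}+\lambda_{0i}\lambda_{1i}}{(\mu\lambda_{0i}+\lambda_{2i})^2}\in[c,C].$$
This proves the first claim, and shows that $H\succeq0$.

For A4, it suffices to show that $\|S(I-zA)f\|\ge c|1-z|$ for $|z|<1$ and complex unit vectors $f$. Let $\delta$ be a small constant.

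Suppose that $|1-z|\le\delta$. Taylor expansion gives
$$f^*H(1/z)f=f^*Hf+(1-z)d+O(|1-z|^2),\qquad d=\sum_iq_i'(1)|f_i|^2\ge c.$$
Since $f^*Hf\ge0$ and $\mathrm{Re}(1-z)>0$, the modulus of this expression is at least $c|1-z|$ for small $\delta$. The bound follows from (19).

Suppose that $|1-z|>\delta$. Then $\mathrm{Re}(1-z)\ge\delta^2/2$, so
$$|1-z\lambda_{1i}|\ge1-\lambda_{1i}+c,\qquad|\lambda_{0i}+z\lambda_{2i}|\le b_i.$$
Put $v=S(I-zA)f$ and $f^+=(|f_1|,\dots,|f_p|)^T$. Then $|v_i|/b_i\ge(Hf^+)_i+c|f_i|$. Multiplying by $|f_i|$, summing over $i$ and using $H\succeq0$ gives $\|v\|\ge c$. □
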